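# The Number of Feasibility Steps in Infeasible Interior-Point Methods Based on a Large Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider infeasible interior-point methods for linear optimization whose feasibility step leaves the complementarity products unchanged to first order. We ask how many such steps are needed if each may depart from the best point of a kernel-based neighborhood with threshold $\tau\ge1$. Assuming that the initial point dominates an optimal solution, we determine the worst-case number up to absolute constants, for $n\ge4$ variables and every eligible kernel function with the usual quadratic growth term. For $\tau\le n$, reducing the residuals by a factor $\varepsilon\le1/2$ takes $\Theta(\sqrt{n/\tau}\,\log(1/\varepsilon))$ steps, however large the neighborhood in which the steps may arrive. Hence no analysis can give the algorithm of Asadi and Roos a constant step size. Yet for $\tau=n$ the step size $1/2$ is always possible, and the step arrives exactly on a central path. The count excludes the work of finding the departure points. For $\tau=2n$ we show that $O(\sqrt n)$ Newton systems per step suffice for this.

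**Keywords** Linear optimization · Infeasible interior-point methods · Kernel functions · Lower bounds

**Mathematics Subject Classification** 90C05 · 90C51

## 1 Introduction

We deal with a linear optimization (LO) problem (P) in $n$ nonnegative variables and its dual (D), as given in Sect. 3. As usual for infeasible interior-point methods (IIPMs), we assume that a number $\zeta$ is known with $\|x^*+s^*\|_\infty\le\zeta$ for some optimal solution.

The IIPM of Roos [1] alternates two kinds of steps. A *feasibility step* multiplies the residuals by $1-\theta$, and *centering steps* then restore proximity while keeping the residuals fixed. In [1], in its refinements [2, 3], and in the recent extension [4] to complementarity problems, $\theta$ is at most of order $1/n$.

Asadi and Roos [5] aimed at a *large-update* version, that is, one with a constant $\theta$. They use the direction of [2] and measure proximity by a kernel-based barrier function $\Psi$ [6]. Their step departs from a point with $\Psi=O(1)$ and may arrive at a point with $\Psi=O(n)$. The step size that they can guarantee is of order $1/(n\log^2n)$, and they ask whether a better analysis gives more.

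This suggests a question that does not seem to have been asked: what is gained by enlarging the neighborhood from which the step *departs*? We let each feasibility step depart from any point with $\Psi\le\tau$, and we count the feasibility steps needed to reduce the residuals by a factor $\varepsilon$. For $n\ge4$, $\tau\ge1$, $\varepsilon\le1/2$ and the kernel functions $\psi$ used in [5], we prove that in the worst case the least number is, up to absolute constants,

$$\left\lceil\frac{\log(1/\varepsilon)}{\lambda(\tau/n)}\right\rceil,\qquad\text{where }\ \lambda(\sigma):=\log\frac{1+\sqrt\sigma}{\chi(\sigma)}$$

and $\chi$ is the inverse of $\psi$ on $]0,1]$. For $\tau\le n$ this is $\Theta(\sqrt{n/\tau}\log(1/\varepsilon))$ for every kernel function.

The lower bound puts no restriction on the arrival points, whereas the upper bound is attained by steps that arrive exactly on a central path. So in the worst case the large neighborhood of [5] is on the wrong side of the step. That algorithm cannot guarantee more than $\theta=O(1/\sqrt n)$, but departing from $\Psi\le n$ always allows $\theta=1/2$.

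The upper bound rests on the following observation. Take the $\mu$-centers of two perturbed problems, for the same $\mu$. At the midpoint of the chord that joins them, the feasibility direction points exactly along the chord. The underlying algebra is that by which the implicit midpoint rule preserves quadratic invariants [7].

Several related works should be mentioned. The two-parameter family of centers is studied by Mizuno, Todd and Ye [8]. The same search direction occurs in the sensitivity analysis of Yildirim and Todd [9], who determine the longest step from a given point. Gondzio and Grothey [10] modify warm-start points in order to unblock Newton steps. Mądry [11] and Lee and Sidford [12] reweight the central path to make longer steps possible in feasible methods. Lower bounds for long-step feasible methods are given by Todd and Ye [13]. We know of no earlier constant guarantee for the feasibility step of [2, 5], nor of matching bounds in terms of $\tau$.

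The paper is organized as follows. Sections 2 and 3 contain the notations and the setting. In Sect. 4 we introduce the chord steps, and in Sect. 5 we estimate their size. Section 6 gives a problem on which no departure point does essentially better. The main theorem follows in Sect. 7, and Sect. 8 deals with computing the departure points.

## 2 Notations

Products, quotients, square roots and inequalities of vectors are taken coordinatewise. The all-one vector is $\mathbf e$, and $\|\cdot\|$ is the Euclidean norm. A triple $(x,y,s)$ is abbreviated as $z$, with the same sub- and superscripts. Logarithms are natural unless indicated otherwise. Throughout, $\sigma:=\tau/n$ and $T:=\log(1/\varepsilon)$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ do not depend on the problem or on the kernel function.

## 3 Kernel Functions and Perturbed Problems

### 3.1 Kernel Functions

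By a *kernel function* we mean a twice differentiable function

$$\psi(t)=\frac{t^2-1}{2}+\psi_b(t),\qquad t>0,$$

with $\psi(1)=\psi'(1)=0$ and $\psi(t)\to\infty$ as $t\downarrow0$, such that

$$\psi_b'<0,\qquad\psi_b''>0,\qquad t\psi''(t)+\psi'(t)>0\ \text{ for }t<1.\tag{1}$$

The eligible kernel functions used in [5] have these properties. Examples are $\psi_1$, with $\psi_b(t)=-\log t$, and $\psi_q$ for $q>1$, with $\psi_b(t)=(t^{1-q}-1)/(q-1)$. We put $\Psi(v):=\sum_i\psi(v_i)$. With $\chi$ as in Sect. 1, we write $\ell:=-\log\chi$, so that $\lambda(\sigma)=\log(1+\sqrt\sigma)+\ell(\sigma)$.

**Lemma 3.1** *One has*

(i) *$\psi(t)\ge\frac12(t-1)^2$ for $t>0$;*

(ii) *$\ell(C\sigma)\le C\ell(\sigma)$ for $C\ge1$;*

(iii) *$\frac12\sqrt\sigma\le\lambda(\sigma)\le9\sqrt\sigma$ for $0<\sigma\le2$.*

*Proof* Part (i) holds because $\psi''>1$. By (1), the function $u\mapsto\psi(\exp(-u))$ is convex and increasing for $u\ge0$. Its inverse $\ell$ is therefore concave, with $\ell(0)=0$, which gives (ii).

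By (i), $\chi(\sigma)\ge1-\sqrt{2\sigma}$. Hence $\ell(\sigma)\le2\sqrt\sigma$ for $\sigma\le1/8$, and $\ell(1/8)\le\log2$. For $1/8\le\sigma\le2$, part (ii) gives $\ell(\sigma)\le8\sigma\log2\le8\sqrt\sigma$. Since $\frac12\sqrt\sigma\le\log(1+\sqrt\sigma)\le\sqrt\sigma$ for $\sigma\le2$, (iii) follows. □

### 3.2 The Perturbed Problems

Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider

$$\text{(P)}\quad\min\{c^Tx:Ax=b,\ x\ge0\},\qquad\text{(D)}\quad\max\{b^Ty:A^Ty+s=c,\ s\ge0\}.$$

The initial triple is $(\zeta\mathbf e,0,\zeta\mathbf e)$, where

$$\|x^*+s^*\|_\infty\le\zeta\quad\text{for some optimal triple }z^*.\tag{2}$$

Dividing $b$, $c$ and all triples by $\zeta$ affects none of our statements, so we take $\zeta=1$. The initial residuals are then $r_b^0=b-A\mathbf e$ and $r_c^0=c-\mathbf e$. The perturbed pair with parameter $\nu$ has the constraints

$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0.\tag{3}$$

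Let $\mathcal F_\nu$ be the set of solutions of (3) with $x>0$ and $s>0$. Put

$$\bar x:=\mathbf e-x^*,\qquad\bar s:=\mathbf e-s^*.$$

By (2), both vectors lie between $0$ and $\mathbf e$. The triple $(x^*+\nu\bar x,(1-\nu)y^*,s^*+\nu\bar s)$ belongs to $\mathcal F_\nu$ for every $\nu>0$, including $\nu>1$. So each of these pairs satisfies the interior-point condition (IPC). Consequently, for each $\mu>0$ there is exactly one triple $z(\nu,\mu)\in\mathcal F_\nu$ with $xs=\mu\mathbf e$ [14]. It is called the $\mu$-center. For fixed $\nu$ these centers form the central path of the pair, and the triples $z(\nu,\nu)$ form the *homotopy path*.

As in [5], proximity to the homotopy path is measured by $\Psi(v)$, where $v:=\sqrt{xs/\nu}$. We write

$$\mathcal N_\tau(\nu):=\{z\in\mathcal F_\nu:\Psi(v)\le\tau\}.$$

### 3.3 The Feasibility Step

At $z\in\mathcal F_\nu$, the feasibility direction $\Delta^fz$ of [2, 5] is the unique solution of

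$$A\Delta^fx=\nu r_b^0,\qquad A^T\Delta^fy+\Delta^fs=\nu r_c^0,\qquad s\Delta^fx+x\Delta^fs=0.\tag{4}$$

Put $d:=\Delta^fx/x=-\Delta^fs/s$. A step of size $\theta$ replaces $x$ by $x(\mathbf e+\theta d)$ and $s$ by $s(\mathbf e-\theta d)$. It arrives in $\mathcal F_{(1-\theta)\nu}$ if and only if

$$\theta<\theta_{\max}(z):=1/\|d\|_\infty.$$

**Definition 3.1** A *$\tau$-schedule* of length $N$ is a sequence $\nu_0=1$, $\nu_{k+1}=(1-\theta_k)\nu_k$, with $\theta_k\in\,]0,1[$, such that for each $k<N$ some $z_k\in\mathcal N_\tau(\nu_k)$ satisfies $\theta_k<\theta_{\max}(z_k)$. For a given problem, consider the least length of a $\tau$-schedule with $\nu_N\le\varepsilon$. We denote by $N_\psi(n,\tau,\varepsilon)$ its supremum over all problems with $n$ variables and all $\zeta$ satisfying (2).

Thus moves within $\mathcal F_\nu$ are not counted, and arrival points need only be strictly feasible. Every run of the algorithm in [5, Fig. 2] with threshold $\tau$ yields a $\tau$-schedule, whatever step sizes it uses.

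## 4 Feasibility Steps Along Chords

Let $\nu>0$, $\theta\in\,]0,1[$ and $\gamma>0$. We consider the two centers

$$z^+:=z\big((1-\theta)\nu,\gamma\nu\big),\qquad z^-:=z\big((1+\theta)\nu,\gamma\nu\big),$$

and put $\xi=(\xi_x,\xi_y,\xi_s):=\frac12(z^+-z^-)$.

**Lemma 4.1** *The feasibility step of size $\theta$ from $z\in\mathcal F_\nu$ arrives at $z^+$ if and only if $z=\frac12(z^++z^-)$. At this midpoint,*

$$\Psi(v)\le n\psi(\sqrt\gamma)+\tfrac12E,\qquad\text{where }E:=-\xi_x^T\xi_s/\nu.\tag{5}$$

*Proof* Let $z$ be the midpoint. Then $z\in\mathcal F_\nu$ and $z^\pm=z\pm\xi$. By (3), $\xi/\theta$ satisfies the first two equations of (4). Subtracting and adding the expansions of $x^+s^+$ and $x^-s^-$, we get

$$s\xi_x+x\xi_s=\tfrac12(x^+s^+-x^-s^-),\qquad xs+\xi_x\xi_s=\tfrac12(x^+s^++x^-s^-).\tag{6}$$

The first right-hand side vanishes. Hence $\xi=\theta\Delta^fz$, and the step arrives at $z^+$.

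Conversely, let $z+\theta\Delta^fz=z^+$. Then $\theta\|d\|_\infty<1$, so $z-\theta\Delta^fz\in\mathcal F_{(1+\theta)\nu}$. Both triples have the products $xs(\mathbf e-\theta^2d^2)$. Hence the second one is $z^-$.

Finally, $-\xi_x\xi_s=\theta^2xsd^2\ge0$. So (6) gives $v\ge\sqrt\gamma\,\mathbf e$ and $\|v\|^2=n\gamma+E$. As $\psi_b$ is decreasing,

$$\Psi(v)\le\tfrac12(n\gamma+E-n)+n\psi_b(\sqrt\gamma),$$

which is (5). □

We call the step from the midpoint a *chord step*. For $\gamma=1$, its departure point satisfies $\Psi(v)\le E/2$ for every kernel function.

## 5 Analysis of the Chord Steps

For a solution $z$ of (3) with parameter $\nu$ we define

$$g(z):=\bar s^Tx+\bar x^Ts-\nu\,\bar x^T\bar s.$$

The next lemma is a two-point form of an orthogonality argument that is standard for IIPMs (cf. [3, Lemma 4.3]).

**Lemma 5.1** *If $z$ and $z'$ solve (3) with parameters $\nu$ and $\nu'$, then*

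$$(x-x')^T(s-s')=(\nu-\nu')\big(g(z)-g(z')\big).\tag{7}$$

*Moreover, if $\nu>0$ and $z\in\mathcal F_\nu$, then*

$$-n\nu\le g(z)\le n+x^Ts/\nu.\tag{8}$$

*Proof* We have $r_b^0=-A\bar x$ and $r_c^0=A^Ty^*-\bar s$. Hence $x-x'-(\nu-\nu')\bar x$ is in the null space of $A$, and $s-s'-(\nu-\nu')\bar s$ is in its row space. Expanding their inner product gives (7).

The left inequality in (8) follows from $0\le\bar x,\bar s\le\mathbf e$. For the right one, take $z'=z^*$ and $\nu'=0$ in (7). Since $(x^*)^Ts^*=0$, we have $(x-x^*)^T(s-s^*)\le x^Ts$ and $g(z^*)=\mathbf e^T(x^*+s^*)\le n$. □

Applying (7) to the ends of the chord, we obtain

$$E=\frac\theta2\big(g(z^+)-g(z^-)\big).\tag{9}$$

### 5.1 Fixed Step Sizes

By (8) and (9), for $\nu\le1$,

$$E\le\frac{n\theta}2\Big(3+\frac\gamma{1-\theta}\Big).\tag{10}$$

**Lemma 5.2** *Let $\nu\in\,]0,1]$. The chord step departs from $\mathcal N_\tau(\nu)$ in each of the following cases:*

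(i) *$\tau>0$, $\gamma=1$ and $\theta=\tau/(n+\tau)$;*

(ii) *$\tau\ge2n$ and $\gamma=1-\theta=\chi(\sigma/2)^2$.*

*Proof* In case (i), (10) gives $E\le2n\theta/(1-\theta)=2\tau$. In case (ii) it gives $E\le2n$, so that $\Psi(v)\le n\sigma/2+n\le\tau$ by (5). □

In particular, $\tau=n$ allows $\theta=1/2$.

### 5.2 Adaptive Step Sizes

For small $\sigma$, Lemma 5.2 gives steps of order $\sigma$. We now show that the order $\sqrt\sigma$ is attained on average. In this subsection $\gamma=1$. We write $E(\nu,\theta)$ for $E$ and $g(\nu,\mu)$ for $g(z(\nu,\mu))$, and we define

$$H(t):=g\big(\exp(-t),\exp(-t)\big)+nt/4,\qquad t\in\mathbb R.$$

**Lemma 5.3** *The function $H$ is nondecreasing. For $\nu=\exp(-t)$ and $0<\theta\le1/2$,*

$$E(\nu,\theta)\le n\theta^2+\frac\theta2\big(H(t+3\theta)-H(t-2\theta)\big).\tag{11}$$

*Proof* For a $\mu$-center $z$ and a $\mu'$-center $z'$ we have $x_is_i'+x_i's_i\ge2\sqrt{\mu\mu'}$ for each $i$. So (7) implies

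$$g(\nu,\mu)-g(\nu',\mu')\le\frac{n(\sqrt\mu-\sqrt{\mu'})^2}{\nu-\nu'}\qquad\text{if }\nu>\nu'.\tag{12}$$

For $\mu=\nu=\exp(-t)$ and $\mu'=\nu'=\exp(-t')$, the right-hand side is $n\tanh((t'-t)/4)\le n(t'-t)/4$. Hence $H$ is nondecreasing.

Now let $\nu'=(1-\theta)^2\nu=\exp(-t')$ and $\nu''=(1+\theta)^2\nu=\exp(-t'')$. Two applications of (12) give

$$g(z^+)\le g(\nu',\nu')+\frac{n\theta}{1-\theta},\qquad g(z^-)\ge g(\nu'',\nu'')-\frac{n\theta}{1+\theta}.$$

Since $t'-t''\ge4\theta$, it follows that

$$g(z^+)-g(z^-)\le H(t')-H(t'')-n\theta+\frac{2n\theta}{1-\theta^2}\le H(t')-H(t'')+2n\theta.$$

Finally, $t'\le t+3\theta$ and $t''\ge t-2\theta$. Substitution into (9) yields (11). □

The schedule is generated by the rule in Fig. 1. By (10), a suitable $\theta$ always exists. By (5), each step departs from $\mathcal N_\tau(\nu)$.

```
ν := 1;
while ν > ε
    θ := the largest of 1/2, 1/4, 1/8, ... with E(ν, θ) ≤ 2τ;
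    z := the midpoint of z((1−θ)ν, ν) and z((1+θ)ν, ν);
    take the feasibility step of size θ from z;
    ν := (1−θ)ν;
endwhile
```

**Fig. 1** Adaptive chord steps

**Lemma 5.4** *If $0<\sigma\le2$ and $\varepsilon\le1/2$, the rule in Fig. 1 takes at most $100\,T/\sqrt\sigma$ steps.*

*Proof* Put $t_k:=-\log\nu_k$. For each step, $0\le t_k<T$ and $t_{k+1}-t_k\ge\theta_k$. Call a step *long* if $\theta_k\ge\frac12\min\{1,\sqrt\sigma\}$, and *short* otherwise. There are at most $1+3T/\sqrt\sigma$ long steps.

For a short step, the value $h:=2\theta_k$ was rejected, and $h\le1/2$ and $nh^2<\tau$. Hence $E(\nu_k,h)>2\tau$, and (11) gives

$$H(t_k+3h)-H(t_k-2h)>2\tau/h.$$

Fix $h$. The corresponding numbers $t_k$ are at least $h/2$ apart. So the intervals $[t_k-2h,t_k+3h]$ can be split into ten classes, each consisting of intervals with disjoint interiors. They all lie in $[-1,T+3/2]$, and by (8),

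$$V:=H(T+3/2)-H(-1)\le n(6+T/4).$$

Since $H$ is nondecreasing, at most $5hV/\tau$ short steps belong to this $h$. The possible values of $h$ are powers of $2$ below $\sqrt\sigma$, so their sum is less than $2\sqrt\sigma$. Hence there are at most $(60+2.5\,T)/\sqrt\sigma$ short steps. Adding both counts, and using $\sigma\le2$ and $T\ge\log2$, proves the lemma. □

## 6 A Problem That Allows Only Short Steps

Let $n\ge4$, and consider

$$\min\{\mathbf e^Tx:a^Tx=0,\ x\ge0\},\qquad a:=(\sqrt n,1,\dots,1)^T.\tag{13}$$

The triple $(0,0,\mathbf e)$ is optimal, so (2) holds with $\zeta=1$. The problem does not depend on $\tau$, $\varepsilon$ or $\psi$.

**Lemma 6.1** *Let $\tau\ge1$ and $\nu\in\,]0,1]$. For problem (13), every $z\in\mathcal N_\tau(\nu)$ satisfies*

$$1-\theta_{\max}(z)\ge\exp(-32\lambda(\sigma)).$$

*Proof* Put $M:=a^T\mathbf e=n-1+\sqrt n$. Then $r_b^0=-M$ and $r_c^0=0$. With $u:=-y$, the constraints (3) become

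$$a^Tx=\nu M,\qquad s=\mathbf e+ua.$$

Let $\pi:=a/s$. Then $s_2=\dots=s_n=1+u$, $\pi_2=\dots=\pi_n$, and

$$1-\frac{\pi_2}{\pi_1}=\frac{1-1/\sqrt n}{s_2}>0.$$

By (4), $\Delta^fs=\kappa a$ for some scalar $\kappa$. Hence $d=-\kappa\pi$, and the first equation of (4) gives $\kappa\sum_ia_ix_i\pi_i=\nu M$. So $\kappa>0$ and $\theta_{\max}=1/(\kappa\pi_1)$, that is,

$$\nu M\,\theta_{\max}=a^Tx-\Big(1-\frac{\pi_2}{\pi_1}\Big)\sum_{j\ge2}x_j.\tag{14}$$

With $W:=\sum_{j\ge2}v_j^2$ we have $\sum_{j\ge2}x_j=\nu W/s_2$. Therefore

$$1-\theta_{\max}=\frac{(1-1/\sqrt n)\,W}{M\,s_2^2}.\tag{15}$$

We first bound $s_2$. Put $\eta:=(2+\sqrt{2\tau})/\sqrt n$. By Lemma 3.1(i), $\|v-\mathbf e\|\le\sqrt{2\tau}$, whence $\|v\|\le(1+\eta)\sqrt n$ and $v_1\le\eta\sqrt n$. Suppose that $u>\eta$. Since $\pi_1\le1/u$,

$$n\le\frac{a^Tx}\nu=\sum_iv_i^2\pi_i\le\frac{v_1^2}u+\frac W{1+u}.$$

Multiplying by $(1+u)/n$, we get

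$$s_2\le\frac{\|v\|^2}n+\frac{v_1^2}{nu}\le(1+\eta)^2+\eta\le(1+\eta)^3.$$

The bound $s_2\le(1+\eta)^3$ is obvious if $u\le\eta$.

Next we bound $W$. Let $\bar v$ be the mean of $v_2,\dots,v_n$. By convexity, $\psi(\bar v)\le\tau/(n-1)\le4\sigma/3$. Lemma 3.1(ii) then gives $\bar v\ge\chi(\sigma)^{4/3}$, and so

$$W\ge(n-1)\bar v^2\ge(n-1)\chi(\sigma)^{8/3}.$$

Both $1/(1-1/\sqrt n)$ and $M/(n-1)$ are at most $1+2/\sqrt n\le1+\eta$. Hence (15) yields

$$1-\theta_{\max}\ge\chi(\sigma)^{8/3}(1+\eta)^{-8}.$$

Since $\tau\ge1$, we have $1+\eta\le1+4\sqrt\sigma\le(1+\sqrt\sigma)^4$, and the lemma follows. □

*Remark 6.1* The step is blocked by the primal variable $x_1$, and the dual residual is zero. So taking different primal and dual step sizes does not reduce the residual any faster.

*Remark 6.2* The bound is not caused by the failure of the IPC in (13). Replace the constraint by $a^Tx=\beta$, with $0<\beta\le1$. Then the IPC holds, the optimal solution is unique and nondegenerate, and $\zeta=1$ still satisfies (2). The estimates for $s_2$ and $W$ remain valid, and (14) holds with $M-\beta$ in place of $M$. Hence

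$$\nu_{k+1}\ge\exp(-32\lambda(\sigma))\,\nu_k-\beta/(M-\beta).$$

For given $n$, $\psi$, $\tau$ and $\varepsilon$, the lower bound in Theorem 7.1 below therefore also holds for this problem once $\beta$ is small enough.

## 7 The Number of Feasibility Steps

We are ready to state the main result.

**Theorem 7.1** *Let $\psi$ be a kernel function as in Sect. 3.1, and let $n\ge4$, $\tau\ge1$ and $0<\varepsilon\le1/2$. Then*

$$\frac1{32}\left\lceil\frac{\log(1/\varepsilon)}{\lambda(\tau/n)}\right\rceil\le N_\psi(n,\tau,\varepsilon)\le900\left\lceil\frac{\log(1/\varepsilon)}{\lambda(\tau/n)}\right\rceil.$$

*The upper bound is attained by steps that each arrive on the central path of the new perturbed pair.*

*Proof* Write $\lambda=\lambda(\sigma)$. By Lemma 6.1, every $\tau$-schedule for (13) has $\nu_N\ge\exp(-32\lambda N)$. So $\nu_N\le\varepsilon$ requires $32N\ge T/\lambda$, which gives the lower bound.

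If $\sigma\le2$, the upper bound follows from Lemmas 5.4 and 3.1(iii). If $\sigma\ge2$, the two steps of Lemma 5.2 decrease $\log\nu$ by

$$\log(1+\sigma)\ge\log(1+\sqrt\sigma)\qquad\text{and}\qquad2\ell(\sigma/2)\ge\ell(\sigma),$$

respectively. The larger decrease is at least $\lambda/2$, so $\lceil2T/\lambda\rceil$ steps suffice. All steps used are chord steps, which proves the last claim. □

**Corollary 7.1** *Let $n\ge4$ and $0<\varepsilon\le1/2$.*

(i) *If $1\le\tau\le n$, then $N_\psi(n,\tau,\varepsilon)=\Theta(\sqrt{n/\tau}\,T)$ for every kernel function.*

(ii) *If $\tau\ge n$, then $N_\psi(n,\tau,\varepsilon)$ is $\Theta(\lceil T/\sigma\rceil)$ for $\psi_1$, and $\Theta(\lceil T/\log(1+\sigma)\rceil)$ for $\psi_q$ with $q\ge2$.*

(iii) *If $\tau=O(1)$, then on problem (13) the algorithm in [5, Fig. 2] can only take steps with $\theta=O(1/\sqrt n)$. It needs $\Omega(\sqrt n\,T)$ outer iterations to reach $\nu\le\varepsilon$, whatever the size of its arrival neighborhood.*

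*Proof* Part (i) follows from Lemma 3.1(iii). For $\psi_1$ one has $\sigma\le\ell(\sigma)\le\sigma+1/2$. For $q\ge2$ and $t\le1$ one has $\psi_q(t)\ge\psi_2(t)\ge1/t-3/2$, whence $\ell(\sigma)\le\log(\sigma+3/2)$. This gives (ii). Part (iii) follows from Lemmas 6.1 and 3.1(iii), applied with the threshold $\max\{1,\tau\}$. □

Thus a constant step size can be guaranteed if and only if $\tau=\Omega(n)$. The kernel function affects the order of $N_\psi$ only when $\tau/n$ is large, and then the logarithmic kernel function is better than $\psi_q$ with $q\ge2$.

## 8 Computing the Departure Points

So far the departure points were defined through exact centers. For $\theta=1/2$ we now show that approximate centers suffice, and that they can be computed efficiently.

**Theorem 8.1** *Let $n\ge4$ and let (2) hold. There is an algorithm that reaches $\nu\le\varepsilon$ by $\lceil\log_2(1/\varepsilon)\rceil$ feasibility steps of size $1/2$. Each step departs from $\mathcal N_{2n}(\nu)$, for every kernel function, and is preceded by the solution of $O(\sqrt n)$ Newton systems.*

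*Proof* For a given $\mu$, write $w:=xs/\mu$, and call a strictly feasible triple *close* if $\|w-\mathbf e\|\le1/4$.

*Newton steps.* At a close triple in $\mathcal F_{\nu'}$, consider the system

$$A\Delta x=hr_b^0,\qquad A^T\Delta y+\Delta s=hr_c^0,\qquad s\Delta x+x\Delta s=\mu\mathbf e-xs.\tag{16}$$

Put

$$p:=\sqrt w\Big(\frac{\Delta x}x+\frac{\Delta s}s\Big)=\frac{\mathbf e-w}{\sqrt w},\qquad\bar p:=\sqrt w\Big(\frac{\Delta x}x-\frac{\Delta s}s\Big).$$

Then $\|p\|^2\le1/12$, and after the full step $w$ becomes

$$\mathbf e+\Delta x\Delta s/\mu=\mathbf e+\tfrac14(p^2-\bar p^2).$$

If $\|\bar p\|^2\le3/4$, then $\|\Delta x/x\|$ and $\|\Delta s/s\|$ are at most $2/3$, and $\|p^2-\bar p^2\|\le5/6$. So the new triple lies in $\mathcal F_{\nu'-h}$ and is close.

For $h=0$ we have $\|\bar p\|=\|p\|$, and the new value of $\|w-\mathbf e\|$ is at most the square of the old one. Alternating such steps with changes of $\mu$ by factors $1\pm1/(8\sqrt n)$, we can double or halve $\mu$ in $O(\sqrt n)$ steps while staying close. Each outer iteration may therefore start with a triple in $\mathcal F_\nu$ that is close for $\mu=2\nu$.

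*The ends of the chord.* We keep $\mu=2\nu$ fixed and use (16) to move $\nu'$ from $\nu$ to $\nu/2$. In each step we take the largest $|h|$ that keeps $\|\bar p\|^2\le3/4$ and does not pass the target. As $\bar p$ is affine in $h$, this amounts to solving a quadratic equation. In a second run we move $\nu'$ from $\nu$ to $3\nu/2$ in the same way.

In each step of a run except the last, $\|\bar p\|^2=3/4$. By (7), the change $\Delta g$ of $g$ then satisfies

$$h\,\Delta g=-\Delta x^T\Delta s=\frac\mu4\big(\|\bar p\|^2-\|p\|^2\big)\ge\frac\mu6.$$

Within a run all $h$ have the same sign, and hence so have these $\Delta g$. By (8), $-3n/2\le g\le6n$ throughout. Since $\sum|h|\le\mu/4$, any $K$ initial steps of this kind satisfy

$$\frac{15n}2\ge\frac\mu6\sum\frac1{|h|}\ge\frac23K^2.$$

Hence $K\le\sqrt{12n}$. After $O(\log\log n)$ further steps with $h=0$, we have triples $z^+\in\mathcal F_{\nu/2}$ and $z^-\in\mathcal F_{3\nu/2}$ with

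$$\|w^\pm-\mathbf e\|\le\omega:=1/(100\sqrt n).$$

*The departure point.* Let $z:=\frac12(z^++z^-)\in\mathcal F_\nu$ and $\xi:=z^+-z$. We have

$$w\ge\tfrac14\big(\sqrt{w^+}+\sqrt{w^-}\big)^2\ge\tfrac34\mathbf e,$$

so $v^2=2w\ge\mathbf e$. The identities (6) and (9) also hold for these approximate centers, and they give

$$\|v\|^2\le\frac52n+\frac14\cdot\frac{15n}2=\frac{35}8n.$$

Therefore $\Psi(v)\le\frac12(\|v\|^2-n)<2n$.

*The feasibility step.* Write $\frac12\Delta^fz=\xi+\xi'$. Then $A\xi_x'=0$, $A^T\xi_y'+\xi_s'=0$ and, by (6),

$$s\xi_x'+x\xi_s'=-\frac\mu2(w^+-w^-).$$

Since $\xi_x'$ and $\xi_s'$ are orthogonal,

$$\Big\|\sqrt w\,\frac{\xi_x'}x\Big\|^2+\Big\|\sqrt w\,\frac{\xi_s'}s\Big\|^2=\Big\|\frac{w^+-w^-}{2\sqrt w}\Big\|^2\le\frac43\omega^2.$$

From $s^+\le2s$ we get $x/x^+\le2w/w^+\le\frac83w$, and similarly $s/s^+\le\frac83w$. Also, $w_i\le35n/16$ for each $i$. Hence $\|\xi_x'/x^+\|$ and $\|\xi_s'/s^+\|$ are at most $5\sqrt n\,\omega=1/20$. So the arrival point $z^++\xi'$ lies in $\mathcal F_{\nu/2}$ and is close for $\mu=2\nu$. Halving $\mu$ completes the outer iteration. □

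The theorem shows that the departure points are computable. It does not show that using them saves work, since locating them already follows the centers to the next perturbed pair. The total is $O(\sqrt n\log(1/\varepsilon))$ Newton systems, against $O(n\sqrt n\,(\log n)^3\log(1/\varepsilon))$ in [5] and $O(n\sqrt n\log n\log(1/\varepsilon))$ in [15]. We do not claim this order as new for infeasible starts: it is attained by the self-dual embedding [16], and it is stated for an arc-search method in [17].

## 9 Conclusions

We have determined, up to absolute constants, the worst-case number of feasibility steps along the direction (4) as a function of the departure neighborhood, under assumption (2). The arrival neighborhood has no influence on this order. Recentering to a small neighborhood forces $\theta=O(1/\sqrt n)$, whereas suitably chosen points of the large neighborhood always allow a constant $\theta$.

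The following questions remain open:

- For $\tau=o(n)$, our upper bound uses varying step sizes. We have not determined the best fixed step size in this range.
- The lower bound concerns the direction (4). The homotopy path of (13) is a straight line, so other directions need other examples.
- It would be useful to reach good departure points by a few damped centering steps, without first approximating the ends of the chord.

## References

1. Roos, C.: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. **16**(4), 1110–1136 (2006)
2. Mansouri, H., Roos, C.: Simplified $O(nL)$ infeasible interior-point algorithm for linear optimization using full-Newton steps. Optim. Methods Softw. **22**(3), 519–530 (2007)
3. Gu, G., Mansouri, H., Zangiabadi, M., Bai, Y., Roos, C.: Improved full-Newton step $O(nL)$ infeasible interior-point method for linear optimization. J. Optim. Theory Appl. **145**(2), 271–288 (2010)
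4. Lee, J., Yun, S.: Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763
5. Asadi, A., Roos, C.: Infeasible interior-point methods for linear optimization based on large neighborhood. J. Optim. Theory Appl. **170**, 562–590 (2016)
6. Bai, Y., El Ghami, M., Roos, C.: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. SIAM J. Optim. **15**(1), 101–128 (2004)
7. Hairer, E., Lubich, C., Wanner, G.: Geometric Numerical Integration, 2nd edn. Springer, Berlin (2006)
8. Mizuno, S., Todd, M.J., Ye, Y.: A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming. Math. Oper. Res. **20**(1), 135–162 (1995)
9. Yildirim, E.A., Todd, M.J.: Sensitivity analysis in linear programming and semidefinite programming using interior-point methods. Math. Program. **90**(2), 229–261 (2001)
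10. Gondzio, J., Grothey, A.: A new unblocking technique to warmstart interior point methods based on sensitivity analysis. SIAM J. Optim. **19**(3), 1184–1210 (2008)
11. Mądry, A.: Navigating central path with electrical flows: from flows to matchings, and back. In: Proc. 54th FOCS, pp. 253–262 (2013)
12. Lee, Y.T., Sidford, A.: Path finding I: solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1312.6677
13. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
14. Roos, C., Terlaky, T., Vial, J.-Ph.: Interior Point Methods for Linear Optimization, 2nd edn. Springer, New York (2006)
15. Salahi, M., Peyghami, M.R., Terlaky, T.: New complexity analysis of IIPMs for linear optimization based on a specific self-regular function. Eur. J. Oper. Res. **186**(2), 466–485 (2008)
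16. Ye, Y., Todd, M.J., Mizuno, S.: An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. Math. Oper. Res. **19**(1), 53–67 (1994)
17. Yang, Y.: Two computationally efficient polynomial-iteration infeasible interior-point algorithms for linear programming. Numer. Algorithms **79**, 957–992 (2018)
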